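# On the size of the curse of dimensionality for simplified vine copulas, with and without knowledge of the copula density

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many observations are needed to estimate, in total variation, a density on $[0,1]^d$ with a simplified vine copula and $s$-Hölder marginal densities bounded from below. All results hold for every regular vine. Suppose first that the copula is known and that only the margin of a last variable of the vine is unknown. If the $d-1$ pair-copulas attached to this variable satisfy uniform dependence and regularity conditions, the number is $\exp\{I_d/(s+1)+o(d)\}$, where $I_d$ is the sum of their mutual informations. Suppose next that all margins and pair-copula densities are unknown, and that those of tree $k$ are bounded from below, have maximal correlation at most $\rho_k$, and lie within $O(\rho_k)$ of $1$ in $\theta$-Hölder norm. For $\theta\ge1$, the logarithm of the number is $\max\{1/(s+1),2/(\theta+1)\}\sum_{k<d}\rho_k+O(\sum_{k<d}\rho_k^2+\log d)$. For $\theta<1$ and constant $\rho_k$, the minimax rate is $n^{-\gamma/(2\gamma+1)}$ with $\gamma=\min(s,\theta/2,\theta^{d-1})$, and a small fixed error requires doubly exponentially many observations.

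**Keywords** Multivariate density estimation · Vine copula · Curse of dimensionality · Maximal correlation · Minimax risk.

**2020 Mathematics Subject Classification** 62G07, 62H05, 62C20.

## 1 Motivations

We observe $n$ independent random vectors with a common density $h$ on $[0,1]^d$, $d\ge2$. We wish to recover $h$ in the distance $\mathrm{TV}(h,\tilde h)=\frac12\int|h-\tilde h|$, whose scale does not depend on $d$. For a class $\mathcal P$ of densities and $\varepsilon\in(0,1)$, set
$$R_n(\mathcal P)=\inf_{\hat h}\sup_{h\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat h,h),\qquad N(\mathcal P,\varepsilon)=\min\{n\ge1:R_n(\mathcal P)\le\varepsilon\},$$
where the estimators $\hat h$ are probability densities.

By Sklar (1959), $h(x)=c(F_1(x_1),\dots,F_d(x_d))\prod_if_i(x_i)$, where $f_i$ and $F_i$ are the marginal densities and distribution functions and $c$ is the copula density. This factorization has been proposed several times as a remedy for the curse of dimensionality. Liebscher (2005) obtained univariate rates for smooth parametric copulas. For $d=2$ and a known $\theta$-Hölder $c$, Bulla *et al.* (2015) bounded the mean integrated squared error of a plug-in estimator by the marginal errors plus $n^{-\theta}$. They asked how exactly the nature of $c$ affects the estimation of $h$, and suggested that the curse comes back when $c$ is rough. Nagler and Czado (2016) considered simplified vines, in which $c$ is assembled from bivariate pair-copulas. For continuously differentiable pair-copula densities, they obtained a pointwise rate that does not depend on $d$.

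These results are upper bounds in a fixed dimension. They leave open how the required sample size grows with $d$, and which features of the copula govern it. We give three answers for simplified vines.

- *A known copula does not remove the curse.* Under uniform dependence and regularity conditions on the pair-copulas attached to a last variable, that one unknown margin already costs exponentially many observations. Theorem 2 gives the exact exponent for each such copula.
- *For smooth pair-copulas, the cost is governed by maximal correlations.* Theorem 3 determines $\log N$ for the nonparametric model in which the Hölder distance to independence in tree $k$ is of the order of a bound $\rho_k$ on the maximal correlation. The leading constant is exact when $\rho_k\to0$ and $\sum_{k<d}\rho_k$ dominates $\log d$.
- *For rough pair-copulas, the rate itself deteriorates.* For $\theta<1$ and constant $\rho_k$, Theorem 4 gives the minimax rate. For large $d$ it is slower than the rate for an unstructured $\theta$-Hölder density.

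The closest earlier results on vines are upper bounds. Gauss and Nagler (2025) treat stepwise parameter estimation as $d\to\infty$. Gelissen and Yuan (2026) propagate parameter errors to the joint law. Bos and Schmidt-Hieber (2023) treat vines with only one nontrivial tree. We know of no earlier lower bound matching Theorems 2–4.

Several ingredients come from other areas. The recursion behind Theorem 2 is the posterior matching scheme of Shayevitz and Feder (2011). Lemma 3 adapts their use of a no-fixed-point condition, and the link between recovery and ergodicity in Mesa *et al.* (2019). Growth like $\exp(\sum\rho_k)$ has a linear precedent in the bounds of Cybenko (1980) for Toeplitz matrices. Products of Hölder exponents are familiar for composite functions (Juditsky *et al.* (2009), Baraud and Birgé (2014), Schmidt-Hieber (2020)). Measuring the curse by the growth of $N$ follows Novak and Woźniakowski (2008).

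Section 2 presents the model and a stability inequality. Section 3 states the results on $N$, and Section 4 gives examples. The proofs are in Section 5.

## 2 Upper bound for the plug-in error

### 2.1 Simplified vines

A *pair-copula* is a function $c\ge0$ on $[0,1]^2$ whose integral along every horizontal and vertical section equals $1$. We write
$$J_1c(u,v)=\int_0^uc(t,v)\,dt,\qquad J_2c(u,v)=\int_0^vc(u,t)\,dt.$$

A regular vine is a sequence of trees $T_1,\dots,T_{d-1}$. The nodes of $T_1$ are $1,\dots,d$. The nodes of $T_{k+1}$ are the edges of $T_k$, and two of them may be joined only if they are adjacent in $T_k$. An edge of $T_k$ is labelled $e=(i,j|D)$, with $|D|=k-1$, when its two nodes involve the variables $D\cup\{i\}$ and $D\cup\{j\}$.

Attach a pair-copula $c_e$ to each edge and put $u_{i|\emptyset}=F_i(x_i)$. The edge $e=(i,j|D)$ has the *inputs* $(u,v)=(u_{i|D},u_{j|D})$ and the *outputs*
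$$u_{i|D\cup\{j\}}=J_1c_e(u,v),\qquad u_{j|D\cup\{i\}}=J_2c_e(u,v).$$
We call $|D|$ the *level* of $u_{i|D}$. The simplified vine density is
$$h(x)=\prod_{i=1}^df_i(x_i)\prod_{e=(i,j|D)}c_e(u_{i|D},u_{j|D}).\tag{1}$$
We use the following standard facts (Bedford and Cooke (2001, 2002), Joe (2014)).

**(V1)** Each pair $\{i,j\}$ occurs to the left of the bar in exactly one edge. If $(i,j|D)\in T_k$ with $k\ge2$, then $T_{k-1}$ contains an edge $(i,l|D\setminus\{l\})$ with $l\in D$, and likewise for $j$. The two *last variables*, those to the left of the bar in the edge of $T_{d-1}$, belong to no set $D$.

**(V2)** The function (1) is a density with margins $f_i$. If $X\sim h$, then $u_{i|D}$ is the conditional distribution function of $X_i$ given $X_D$. The inputs $(U,V)$ of $e=(i,j|D)$, evaluated at $X$, have density $c_e$ and are independent of $X_D$.

### 2.2 Assumptions on the model

For $\theta>0$, let $r=\lceil\theta\rceil-1$. We denote by $\|g\|_{C^\theta}$ the maximum of the sup norms of the derivatives of $g$ up to order $r$ and of the coordinatewise $(\theta-r)$-Hölder constants of those of order $r$. The maximal correlation and the mutual information of a pair-copula are
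$$\rho(c)=\sup\iint\varphi(u)\chi(v)c(u,v)\,du\,dv,\qquad I(c)=\iint c\log c,$$
where the supremum is over $\varphi,\chi$ with mean $0$ and norm $1$ in $\mathbb L^2([0,1])$.

Fix $s>0$, $\theta>0$, $L\ge12$, and a sequence $(\rho_k)$ in $[0,1]$ with $\rho_1>0$.

**(H1)** For each $i$, $f_i\ge1/L$ and $\|f_i\|_{C^s}\le L$.

**(H2)** For each $e\in T_k$, $c_e\ge1/L$, $\rho(c_e)\le\rho_k$ and $\|c_e-1\|_{C^\theta}\le L\rho_k$.

Let $\mathcal P_d$ be the class of densities (1) on a given vine that satisfy (H1) and (H2). The choice $\rho_k=1$ gives ordinary Hölder balls. A decreasing sequence expresses weaker dependence in the higher trees. For every $\theta$, (H2) holds if each edge of $T_k$ carries the Farlie–Gumbel–Morgenstern density
$$c_e(u,v)=1-3r_k(1-2u)(1-2v),\qquad r_k=\min(\rho_k,1/4),\tag{2}$$
whose maximal correlation is $r_k$. We set
$$S_d=\sum_{k<d}\rho_k,\qquad Q_d=\sum_{k<d}\rho_k^2,\qquad S_d^*=\sum_{k<d}\frac{\rho_k}{1+8\rho_k}\ \ge\ \max(S_d/9,\ S_d-8Q_d).$$

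### 2.3 Stability result

Theorem 1 bounds the effect on $h$ of errors in its components.

**Theorem 1** *Let $\theta\ge1$ and $h,\tilde h\in\mathcal P_d$. Suppose that, for all $i$, $e$ and $m\in\{1,2\}$,*
$$\|f_i-\tilde f_i\|_\infty,\ \|c_e-\tilde c_e\|_\infty\le\Delta_0,\qquad\|F_i-\tilde F_i\|_\infty,\ \|J_m(c_e-\tilde c_e)\|_\infty\le\Delta_1.$$
*Then, with a constant $C$ depending only on $L$,*
$$\mathrm{TV}(h,\tilde h)\le Cd^4\left(\Delta_0+e^{S_d+CQ_d}\Delta_1\right).$$

Only the errors in the distribution functions are amplified exponentially. A direct Lipschitz argument would put a multiple of $LS_d$ in the exponent. The coefficient $1$ comes from an integration by parts that brings out $\rho(c_e)$, and Theorem 3 shows that it cannot be lowered.

## 3 Number of observations

### 3.1 Known copula density

Number the variables so that $d$ is a last variable. By (V1), the edges involving it are $(d,j_k|j_1,\dots,j_{k-1})\in T_k$, for $1\le k<d$. Let $c_k$ be their pair-copulas, with the first argument attached to variable $d$. In this subsection (H2) is replaced by the following assumption, and the other pair-copulas are arbitrary.

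**(H3)** There are $\alpha\in(0,1]$, $L_0>0$ and a continuous function $m:(0,1)\to(0,\infty)$, all independent of $d$, such that each $c_k$ satisfies:

1. $\iint c_k\log^2c_k\le L_0$;
2. $\int|J_1c_k(u,v)-u|\,dv\ge m(u)$ for all $u\in(0,1)$;
3. $\int|c_k(u,v)-c_k(u',v)|\,dv\le|u-u'|^\alpha(G_k(u)+G_k(u'))$ for all $u,u'\in(0,1)$, where $G_k\ge0$ and $\int G_k\le L_0$.

Condition 2 says, uniformly in $k$, that no event $\{U\le u\}$ is independent of $V$. Condition 3 is a weak Hölder condition in the style of Hajłasz (1996). It allows unbounded densities.

Let $\mathcal P_c$ be the class in which the copula density $c$ is fixed, $f_1=\dots=f_{d-1}=1$, and $f_d$ ranges over the densities allowed by (H1).

**Theorem 2** *Assume (H3) and put $I_d=\sum_{k<d}I(c_k)$. Then $I_d\ge(d-1)m(1/2)^2/2$ and, for every fixed $\varepsilon\in(0,1)$,*
$$\log N(\mathcal P_c,\varepsilon)=\frac{I_d}{s+1}+o(d)\qquad(d\to\infty),$$
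*uniformly over the regular vines and over the pair-copulas satisfying (H3) with given $\alpha$, $L_0$ and $m$.*

The unknown is a single smooth function of one variable, yet the cost is exponential in $d$. The leading term does not depend on $\varepsilon$, so the risk falls from nearly $1$ to nearly $0$ at this sample size. The lower bound also applies to every model containing $\mathcal P_c$.

### 3.2 Smooth pair-copulas

We now let all the margins and all the pair-copulas vary.

**Theorem 3** *Let $\theta\ge1$ and*
$$\kappa=\max\left(\frac1{s+1},\frac2{\theta+1}\right).$$
*There is a constant $C=C(s,\theta,L,\rho_1)$ such that, for every $d\ge2$, every regular vine and every $\varepsilon\in(0,1)$,*
$$\kappa S_d^*-C\log\frac d{1-\varepsilon}\ \le\ \log N(\mathcal P_d,\varepsilon)\ \le\ \kappa S_d+CQ_d+C\log\frac d\varepsilon.\tag{3}$$
*If the pair-copulas satisfy (H2) and are known, so that only the margins vary, the upper bound holds with $\kappa=1/(s+1)$. The lower bound holds with this value when the known pair-copulas are those of (2).*

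For fixed $\varepsilon$, this gives $\log N=\kappa S_d+O(Q_d+\log d)$. In particular,
$$\log N(\mathcal P_d,\varepsilon)\sim\kappa\sum_{k<d}\rho_k\qquad\text{if }\rho_k\to0\text{ and }S_d/\log d\to\infty.$$
In this regime, knowing the copula lowers the worst-case exponent if and only if $\theta<2s+1$. For constant $\rho_k$, (3) shows that $\log N$ is of order $d$, but it does not identify the constant. In all cases, $N$ is polynomial in $d$ exactly when $S_d=O(\log d)$.

### 3.3 Rate of convergence and rough pair-copulas

Theorem 4 includes the range $\theta<1$ considered by Bulla *et al.* (2015).

**Theorem 4** *Let $\rho_k=\rho\in(0,1]$ for all $k$, and let $\gamma=\min(s,\theta/2,\theta^{d-1})$. For every $\theta>0$, every fixed $d\ge2$ and every regular vine,*
$$R_n(\mathcal P_d)\asymp n^{-\gamma/(2\gamma+1)}.$$
*If $\theta<1$, there is a constant $C=C(s,\theta,L,\rho)$, independent of $d$ and of the vine, such that for all $\varepsilon<1/C$,*
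$$\left(\frac1{C\varepsilon}\right)^{2+1/\gamma}\le N(\mathcal P_d,\varepsilon)\le\left(\frac{Cd^2}\varepsilon\right)^{2+1/\gamma}.\tag{4}$$
*For such $\theta$ and fixed $\varepsilon$, it follows that $\log\log N(\mathcal P_d,\varepsilon)\sim d\log(1/\theta)$.*

When $s\ge\theta/2$, the bivariate rate $n^{-\theta/(2\theta+2)}$ is therefore retained exactly when $\theta^{d-2}\ge1/2$. Hence $\theta=1$ is the exact smoothness threshold for a rate that does not depend on the dimension.

*Remark 1* The upper bounds in (3) and (4) remain valid when the vine is unknown. All our upper bounds use minimum distance estimators built from the constants of the class. We make no claim about adaptivity or computing time.

## 4 A short study of examples

Theorem 2 covers both copulas used in the simulations of Bulla *et al.* (2015). A fixed Huang and Kotz (1999) density other than $1$ is bounded and Hölder, and $J_1c(u,\cdot)-u$ is a nonzero function for each $u\in(0,1)$. It therefore satisfies (H3).

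Now take Gaussian pair-copulas whose correlations $\varrho_k$ have absolute values in a compact subset of $(0,1)$. Conditions 1 and 2 follow by continuity. The integral in condition 3 is at most $\min(2,C|\Phi^{-1}(u)-\Phi^{-1}(u')|)$, where $\Phi$ is the normal distribution function. Since $(\Phi^{-1})'(u)\le C/(u(1-u))$, we may take $\alpha=1/2$ and $G_k(u)=C(u(1-u))^{-1/2}$. Thus
$$N(\mathcal P_c,\varepsilon)=e^{o(d)}\prod_{k<d}(1-\varrho_k^2)^{-1/(2s+2)}.$$
For $\varrho_k=0.9$ and $s=2$, the growth factor is about $1.32$ per variable.

Gauss and Nagler (2025) examine the decay profile $0.5/\sqrt{k+1}$ for parametric vines. Taking it as $\rho_k$ gives $S_d=\sqrt d+O(1)$ and $Q_d=O(\log d)$. For $s=\theta=2$, Theorem 3 yields $\log N=\frac23\sqrt d+O(\log d)$. If the pair-copulas (2) are known, the constant $\frac23$ becomes $\frac13$.

Finally, take $\theta=1/2$, $s=2$, $d=10$ and constant $\rho_k$. Theorem 4 gives $N\asymp\varepsilon^{-514}$, whereas the classical order for a $\frac12$-Hölder density on $[0,1]^{10}$ is $\varepsilon^{-22}$. The two are compatible because composition through the trees makes $h$ much rougher than its components.

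## 5 Proofs

Below, $C$ denotes constants that do not depend on $d$, $n$ or the vine, and $\nu>0$ denotes a sufficiently small constant of the same kind.

**Proof of Theorem 1.** Suppose first that all pair-copulas are continuously differentiable. Interpolate each margin and each pair-copula linearly between its two values. Assumptions (H1) and (H2) are convex, so this gives a path $(h_t)_{0\le t\le1}$ in $\mathcal P_d$. Fix $t$. A dot denotes $\partial_t$ at fixed $x$, and $\|\cdot\|$ is the norm of $\mathbb L^2(h_t)$.

For $e\in T_k$ we have $|\partial_mc_e|/c_e\le L^2\rho_k$. Differentiating the logarithm of (1) gives
$$\int|\dot h_t|\le Cd^2\left(\Delta_0+\max_{i,D}\|\dot u_{i|D}\|\right).\tag{5}$$

Consider an edge $(i,j|D)\in T_k$ with pair-copula $c$, inputs $u,v$ and output $w=J_1c(u,v)$. The other output is symmetric. With $\beta=J_1\partial_2c$,
$$\dot w=c\,\dot u+\beta\,\dot v+J_1\dot c.$$
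We split each derivative as $\dot u=a_u+b_u$. At level $0$, put $a_u=0$ and $b_u=\dot F_i$. Then define
$$a_w=c\,a_u+\beta(a_v+b_v),\qquad b_w=c\,b_u+J_1\dot c.$$

Since $x_i\mapsto u_{i|D}$ is a bijection, $a_u$ and $b_u$ can be regarded as functions of $(u,x_D)$. The function $\beta$ vanishes at $u=0$ and $u=1$. By induction, $a_u$ is continuously differentiable in $u$ and vanishes at both endpoints. Denote its derivative in $u$ by $a_u'$. Then $\int_0^1a_u'\,du=0$, and $\|a_u\|\le\|a_u'\|$ by (V2). Let $A_k$ and $B_k$ be the maxima of $\|a_u'\|$ and $\|b_u\|$ over the variables of level $k$.

Because $\int(c-1)\,dv=0$ and $|c-1|\le L\rho_k$, we have $\int c^3\,dv\le1+C\rho_k^2$. By (V2),
$$\|c\,b_u\|^2=\mathbb E\int b_u(u,X_D)^2\int c(u,v)^3\,dv\,du\le(1+C\rho_k^2)B_{k-1}^2.$$
Hence $B_k\le e^{C\rho_k^2}B_{k-1}+\Delta_1$, and so $B_k\le de^{CQ_d}\Delta_1$.

At fixed $(x_j,x_D)$ we have $\partial_w=c^{-1}\partial_u$. Therefore
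$$a_w'=a_u'+Z+\frac{\partial_2c}{c}\,b_v,\qquad Z=\frac{a_u\,\partial_1c+a_v\,\partial_2c}{c},$$
and $\|Z\|\le2L^2\rho_kA_{k-1}$. By (V2),
$$\mathbb E(a_u'Z\mid X_D)=\iint a_u'a_u\,\partial_1c\,du\,dv+\iint a_u'a_v\,\partial_2c\,du\,dv=-\iint a_u'a_v'\,c\,du\,dv.$$
Indeed, the first integral vanishes because $\int\partial_1c\,dv=0$, and the second has been integrated by parts in $v$. Both $a_u'$ and $a_v'$ have mean zero. The definition of $\rho(c)$ and the Cauchy–Schwarz inequality in $X_D$ give $|\mathbb E(a_u'Z)|\le\rho_kA_{k-1}^2$. It follows that
$$A_k\le(1+2\rho_k+4L^4\rho_k^2)^{1/2}A_{k-1}+L^2\rho_kB_{k-1}\le e^{\rho_k+2L^4\rho_k^2}A_{k-1}+L^2B_{k-1}.$$
Thus $\|\dot u_{i|D}\|\le Cd^2e^{S_d+CQ_d}\Delta_1$. Inserting this in (5) and integrating over $t$ gives the result.

When $\theta=1$, the pair-copulas may be only Lipschitz. Extend them evenly and $2$-periodically in each variable, and convolve with a smooth even product probability kernel. This preserves the uniform margins, the pointwise bounds and the Lipschitz constants. It does not increase $\rho(c)$, since in each variable it is a self-adjoint contraction of $\mathbb L^2([0,1])$ that preserves constants. The smoothed functions converge uniformly as the kernel shrinks, so the inequality passes to the limit. □

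**Auxiliary results.** We use three classical facts.

**(F1)** If $\mathcal P$ can be split into $\mathcal N$ parts of total variation diameter at most $\varepsilon/6$, then $N(\mathcal P,\varepsilon)\le C\varepsilon^{-2}\log(2\mathcal N)$ (Yatracos (1985); Devroye and Lugosi (2001), Chapter 7).

**(F2)** A ball of $C^\sigma([0,1]^p)$ can be split into $\exp(C\delta^{-p/\sigma})$ parts of sup-norm diameter at most $\delta\le1$ (Kolmogorov and Tikhomirov (1959)). We only use $p\le2$.

**(F3)** Let $h_\xi\ge1/2$, $\xi\in\{-1,1\}^M$, belong to $\mathcal P$. Let $\Omega_1,\dots,\Omega_M$ partition the cube into sets of volume $1/M$, and suppose that the restriction of $h_\xi$ to $\Omega_l$ depends only on $\xi_l$. If its two versions differ by at least $\zeta/M$ in $\mathbb L^1$ and by at most $K\zeta$ in sup norm, then $R_n(\mathcal P)\ge\zeta/8$ for $n\le M/(4K^2\zeta^2)$. This is the lemma of Assouad (1983), since neighbouring densities have $\chi^2$-divergence at most $2K^2\zeta^2/M$.

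The first lemma shows that partial primitives have smaller entropy than the pair-copulas themselves.

**Lemma 1** *Let $\delta\in(0,1]$. A ball of $C^\theta([0,1]^2)$ can be split into $e^{H(\delta)}$ parts, on each of which $J_1c$ and $J_2c$ vary by at most $\delta$ in sup norm, where*
$$H(\delta)\le C\delta^{-2/(\theta+1)}\log^5(2/\delta)\quad\text{if }\theta\ge1,\qquad H(\delta)\le C\delta^{-1/\theta}\quad\text{if }\theta<1.$$

*Proof.* It suffices to treat $J_1$ and then take a common refinement. Let $P_j$ be the orthogonal projection on piecewise polynomials of degree less than $\theta$ over the dyadic intervals of length $2^{-j}$, and let $P_{-1}=0$. Put
$$c_{jl}=\big((P_j-P_{j-1})\otimes(P_l-P_{l-1})\big)c.$$
The $P_j$ are uniformly bounded in sup norm. Taylor's formula gives $\|c_{jl}\|_\infty\le C2^{-\theta\max(j,l)}$ and $c=\sum_{j,l\ge0}c_{jl}$. For $j\ge1$, $c_{jl}(\cdot,v)$ has integral zero on each dyadic interval of length $2^{1-j}$. Hence
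$$\|J_1c_{jl}\|_\infty\le C2^{-j-\theta\max(j,l)}.$$
Moreover, $J_1c_{jl}$ lies in a fixed space of dimension at most $C2^{j+l}$. In a normed space of dimension $p$, a ball of radius $R$ is covered by $(3R/r)^p$ balls of radius $r\le R$. Fix an integer $t\ge1$.

If $\theta\ge1$, put $y=j+\theta\max(j,l)$, so that $j+l\le2y/(\theta+1)$. Discard the terms with $y>t$. Cover each of the remaining terms, of which there are at most $(t+1)^2$, at radius $C2^{-t}$. The total error is at most $Ct^22^{-t}$, and the logarithm of the number of choices is at most $Ct^32^{2t/(\theta+1)}$. Choose $2^t$ of order $\delta^{-1}\log^2(2/\delta)$.

If $\theta<1$, put $b=(1-\theta)/2$ and $y=(\theta+b)j+\theta l$. Then $\|J_1c_{jl}\|_\infty\le C2^{-bj-y}$ and $j+l=(y-bj)/\theta$. Discard the terms with $y>t$ and cover the others at radius $C2^{-bj-t-(t-y)}$. The total error is at most $C\sum_{j,l}2^{-bj-t-|t-y|}\le C2^{-t}$. The logarithm of the number of choices is at most
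$$C\sum_j2^{-bj/\theta}\sum_{l:\,y\le t}2^{y/\theta}(1+t-y)\le C2^{t/\theta}.$$
Choose $2^t$ of order $1/\delta$. □

The second lemma turns sensitivity to local parameters into a lower bound. It rests on the familiar fact that the data say nothing about a cell containing no observation.

**Lemma 2** *Let $\{h_\xi:\xi\in[0,1]^\Lambda\}\subset\mathcal P$ be a measurable family, with $\Lambda$ finite. Let $\Omega_\ell\subset[0,1]^d$, $\ell\in\Lambda$, be sets, called cells. Suppose that each point lies in at most $d$ cells, that each cell has probability at most $p$ under every $h_\xi$, and that $h_\xi(x)$ does not depend on $\xi_\ell$ when $x\notin\Omega_\ell$. Let $g_\ell(\xi,x)\ge0$ be measurable, vanish for $x\notin\Omega_\ell$, and satisfy $\int_0^1g_\ell\,d\xi_\ell\le1$. Then, for every $K>0$,*
$$R_n(\mathcal P)\ge\inf_\xi\mathbb P_\xi\Big(\sum_\ell g_\ell(\xi,X)\ge K\Big)-dnp-\frac dK.$$

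*Proof.* Give $\xi$ the uniform distribution. Let $\Lambda_0$ index the cells containing no observation, and set $A=\{x:\sum_{\ell\in\Lambda_0}g_\ell(\xi,x)\ge K\}$. Then $\mathrm{TV}(\hat h,h_\xi)\ge\int_Ah_\xi-\int_A\hat h$.

A new point drawn from $h_\xi$ shares a cell with some observation with probability at most $dnp$. So $\mathbb E\int_Ah_\xi$ is at least the stated infimum minus $dnp$.

For $\ell\in\Lambda_0$, the likelihood does not involve $\xi_\ell$. This coordinate therefore remains uniform given the data and the other coordinates. By Markov's inequality, each fixed $x$ belongs to $A$ with posterior probability at most $d/K$. Hence $\mathbb E\int_A\hat h\le d/K$. □

We apply Lemma 2 to two families. For $\eta\in(0,1/4)$, let $\psi$ be a smooth function supported in $(0,1)$, equal to $1$ on $[\eta,1-\eta]$, with $|\psi^{(k)}|\le C_k\eta^{-k}$ for $k\ge0$. Let $M\ge1$ be an integer.

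The first family perturbs margins:
$$F_i(x)=x+a\sum_{l=0}^{M-1}\xi_{i,l}\,\psi(Mx-l),\qquad a=\nu(\eta/M)^{s+1}.\tag{6}$$
Here $\|f_i-1\|_{C^s}\le1/2$, so (H1) holds. The cell of $\xi_{i,l}$ is $\{Mx_i-l\in[0,1)\}$, and it has probability $1/M$. On its *core* $\{Mx_i-l\in[\eta,1-\eta]\}$ we have $F_i(x_i)=x_i+a\xi_{i,l}$. For each $i$, the cores have total probability at least $1-3\eta$.

The second family has uniform margins and perturbs the edges $e=(i,j)$ of $T_1$. With $\Psi(y,z)=(y+z)\psi(y)\psi(z)$, set
$$c_e(u,v)=1+\frac{\partial^2}{\partial u\,\partial v}\,\frac aM\sum_{l,l'=0}^{M-1}\xi_{e,l,l'}\Psi(Mu-l,Mv-l'),\qquad a=\nu\eta^{\theta+2}M^{-\theta-1}.\tag{7}$$
Here $\|c_e-1\|_{C^\theta}\le C\nu\le\rho_1/2$. So $c_e$ is a pair-copula and satisfies (H2), because $\rho(c_e)\le\|c_e-1\|_\infty$. The cells are the grid squares in $(x_i,x_j)$, each of probability $M^{-2}$. A parameter affects $c_e$, $J_1c_e$ and $J_2c_e$ only inside its cell. On the core, where both rescaled coordinates lie in $[\eta,1-\eta]$, the outputs of $e$ are $x_i+a\xi_{e,l,l'}$ and $x_j+a\xi_{e,l,l'}$. For each $e$, the cores have total probability at least $1-6\eta$.

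**Proof of Theorem 2.** Pinsker's inequality and condition 2 of (H3) give $I(c_k)\ge\|c_k-1\|_1^2/2\ge m(1/2)^2/2$.

Write $y=(x_1,\dots,x_{d-1})$ and $v_k(y)=u_{j_k|j_1,\dots,j_{k-1}}$. Define
$$w_0(u,v)=u,\qquad w_k=J_1c_k(w_{k-1},v_k),\qquad q_k(u,v)=\prod_{l\le k}c_l(w_{l-1},v_l),$$
and put $q=q_{d-1}$. The chain rule for monotone absolutely continuous functions gives $w_k(u,v)=\int_0^uq_k(t,v)\,dt$. By (V1),
$$h(x)=c^-(y)\,f_d(x_d)\,q(F_d(x_d),v(y)),$$
where $c^-$ is the known density of the first $d-1$ variables. By (V2), $v$ is a Rosenblatt transform, so it maps $c^-$ to the uniform distribution.

Consequently $(U,V)=(F_d(X_d),v(X_1,\dots,X_{d-1}))$ has density $q$. Put $W_k=w_k(U,V)$. Given $(U,V_1,\dots,V_{k-1})$, the variable $V_k$ has density $c_k(W_{k-1},\cdot)$. The $V_k$ are independent and uniform, and $w_k(u,V)=\mathbb P(U\le u\mid V_1,\dots,V_k)$. Hence each $W_k$ is uniform, and $(W_{k-1},V_k)$ has density $c_k$.

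**Lemma 3** *Uniformly under (H3), $\mathbb E|\log q(U,V)-I_d|=o(d)$.*

*Proof.* Prolong the sequence $(c_k)$ by repeating its last term. We have $\log q(U,V)=\sum_{k<d}Y_k$, where $Y_k=\log c_k(W_{k-1},V_k)$ has mean $I(c_k)$.

It suffices to find, for each $b>0$, constants $t,K$ and functions $\tilde Y_k$ of $(V_k,\dots,V_{k+t-1})$ such that $|\tilde Y_k|\le K$ and $\mathbb E|Y_k-\tilde Y_k|\le b$. The independence of the $V_k$ then bounds the expectation in the lemma by $2bd+K\sqrt{2td}$. The process $(W_{k-1},V_k,V_{k+1},\dots)$ has the same form as $(U,V_1,V_2,\dots)$, so we may take $k=1$.

For fixed $u$, the sequence $w_k=w_k(u,V)$ is a martingale in $[0,1]$. Set $m(0)=m(1)=0$. Condition 2 gives
$$\sum_{k\ge0}\mathbb E\,m(w_k)^2\le\sum_{k\ge0}\mathbb E(w_{k+1}-w_k)^2\le1.$$
For each $\zeta>0$ there is a $C_\zeta$ such that $w(1-w)\le\zeta+C_\zeta m(w)^2$ on $[0,1]$. Since $\mathbb E\,w_k(1-w_k)$ is nonincreasing in $k$,
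$$\mathbb E|\mathbf 1_{\{U\le u\}}-w_t|=2\,\mathbb E\,w_t(1-w_t)\le2\zeta+2C_\zeta/t.\tag{8}$$

Let $\bar c$ be obtained by averaging $c_1$ in its first variable over $p$ equal intervals. Condition 3 gives $\|c_1-\bar c\|_1\le2L_0p^{-\alpha}$. Let $[z]_K$ denote the truncation of $z$ to $[-K,K]$, with $K\ge1$. Where $c_1>0$, we have $|[\log\bar c]_K-[\log c_1]_K|\le4K|\bar c/c_1-1|$. With condition 1, this yields
$$\mathbb E\big|Y_1-[\log\bar c(U,V_1)]_K\big|\le L_0/K+8KL_0p^{-\alpha}.$$
Choose $K$ and then $p$ so that the right side is at most $b/2$.

The variable $[\log\bar c(U,V_1)]_K$ is a sum of $p$ terms. Each is the indicator that $U$ lies in an interval, multiplied by a function of $V_1$ bounded by $K$. By (8), for $t$ large it is within $b/2$ in $\mathbb L^1$ of its conditional expectation given $V_1,\dots,V_t$. Take this conditional expectation as $\tilde Y_1$. □

*Lower bound.* Fix $b>0$. Use (6) for $i=d$ only, with $\eta=1/d$ and $M=d^2n$. Put $g_l=a\,q(x_d+a\xi_{d,l},v(y))$ on the $l$-th core, and $g_l=0$ elsewhere. Since $\int q(u,v)\,du=1$, Lemma 2 applies. With $K=ae^{I_d-bd}$, it gives
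$$R_n(\mathcal P_c)\ge\mathbb P\big(q(U,V)\ge e^{I_d-bd}\big)-\frac4d-Cd\,(d^3n)^{s+1}e^{bd-I_d}.$$
By Lemma 3, the right side tends to $1$ uniformly over $n\le e^{(I_d-2bd)/(s+1)}$.

*Upper bound.* Let $f,\tilde f$ be two choices of the last margin with $\|F-\tilde F\|_\infty\le\delta$, and put $\phi=\tilde F\circ F^{-1}$. Then $|\phi(u)-u|\le\delta$, $\phi'\ge L^{-2}$, and
$$\mathrm{TV}(h,\tilde h)\le\tfrac12\|f-\tilde f\|_1+\tfrac12\iint|q(u,v)-q(\phi(u),v)|\,du\,dv.$$
We bound the last term by a coupling. Start from a uniform $W_0=U$ and from $\tilde W_0=\phi(U)$. At step $k$, draw $(V_k,\tilde V_k)$ from a maximal coupling of $c_k(W_{k-1},\cdot)$ and $c_k(\tilde W_{k-1},\cdot)$, and update both sequences with $J_1c_k$. Then $W_k$ is uniform and $\tilde W_k$ has density at most $L^2$. The term to be bounded is at most $\mathbb P(V\ne\tilde V)$.

Let $\zeta>0$. By condition 3, the probability that $V_k\ne\tilde V_k$ while $|W_{k-1}-\tilde W_{k-1}|\le\zeta$ is at most $C\zeta^\alpha$. As long as no disagreement has occurred, $\tilde W_k=w_k(\phi(U),V)$. Since $w_k(\cdot,v)$ is a distribution function,
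$$\int_0^1|w_k(u,v)-w_k(\phi(u),v)|\,du\le\int_{\mathbb R}\big(w_k(u+\delta,v)-w_k(u-\delta,v)\big)\,du=2\delta.$$
So, for any $K>0$, the probability that $q(U,V)\le K$ and $|w_k(U,V)-w_k(\phi(U),V)|>\zeta$ is at most $2K\delta/\zeta$. Considering the first disagreement, we obtain
$$\mathrm{TV}(h,\tilde h)\le\|f-\tilde f\|_\infty+\mathbb P(q(U,V)>K)+d\,(C\zeta^\alpha+2K\delta/\zeta).$$

Take $K=e^{I_d+bd}$, $\zeta=e^{-bd}$ and $\delta=e^{-I_d-3bd}$. If also $\|f-\tilde f\|_\infty\le1/d$, this bound tends to $0$ by Lemma 3. Apply (F2) to $f$ and to $F$, and then (F1). For large $d$, this gives
$$N(\mathcal P_c,\varepsilon)\le C\varepsilon^{-2}\big(d^{1/s}+e^{(I_d+3bd)/(s+1)}\big).$$
Since $b$ is arbitrary, Theorem 2 follows. □

The next lemma shows that the amplification allowed by Theorem 1 really occurs, at most points of the sample space.

**Lemma 4** *Let $k_0\in\{0,1\}$. Suppose that $h\in\mathcal P_d$ has the pair-copulas (2) in all trees $T_k$ with $k>k_0$. Regard an output $W$ of the edge of $T_{d-1}$ as a function of the variables of level $k_0$. Then $W$ is nondecreasing in each of them. The sum $\dot W$ of its partial derivatives, evaluated at $X\sim h$, satisfies for $\eta\in(0,1/4)$*
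$$\mathbb P\big(\dot W\ge\eta^2e^{S_d^*-1}\big)\ge1-3\eta.$$

*Proof.* Define $\dot u$ in the same way for each variable of level at least $k_0$, and put $z_u=\dot u/(u(1-u))$. At level $k_0$ we have $z_u\ge4$.

Consider an edge $(i,j|D)\in T_k$ with $k>k_0$, and put $\lambda=3r_k$ and $t=\lambda(1-2v)$. Its output $w=u-tu(1-u)$ satisfies
$$\partial_uw=c>0,\qquad\partial_vw=2\lambda u(1-u)\ge0,\qquad w(1-w)=u(1-u)\big(c-t^2u(1-u)\big).$$
The other output is symmetric, so the monotonicity follows. Since $w(1-w)\le c\,u(1-u)$ and $c\le1+\lambda$, we also get
$$z_w\ge z_u+b(v)z_v,\qquad b(v)=\frac{2\lambda v(1-v)}{1+\lambda}.$$
By convexity of the reciprocal,
$$\frac1{z_w}\le\frac1{(1+b(v))^2}\left(\frac1{z_u}+\frac{b(v)}{z_v}\right).$$

Evaluate all variables at $X$, and suppose that $\mathbb E(1/z_u\mid u)\le\mu$ for every variable $u$ of level $k-1$. Now $z_u$ is a function of $(u,X_D)$, and $X_D$ is independent of $(u,v)$. Therefore $\mathbb E(1/z_u\mid u,v)\le\mu$, and likewise for $z_v$. The output $w$ is a function of $(u,v)$ that is independent of $v$. Hence
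$$\mathbb E(1/z_w\mid w)\le\mu\int_0^1\frac{dv}{1+b(v)}\le\mu\left(1-\frac{\int b}{1+\max b}\right)=\mu\left(1-\frac{r_k}{1+9r_k/2}\right).$$
The last fraction is at least $\rho_k/(1+8\rho_k)$. By induction, $\mathbb E(1/z_W)\le e^{1-S_d^*}/4$.

By Markov's inequality, $z_W\ge4\eta e^{S_d^*-1}$ with probability at least $1-\eta$. As $W$ is uniform, $W(1-W)\ge\eta/2$ with probability at least $1-2\eta$. Multiplying these two bounds gives the claim. □

**Proof of Theorem 3.** *Upper bound.* Take $\Delta_0=\varepsilon/(Cd^4)$ and $\Delta_1=\Delta_0e^{-S_d-CQ_d}$, with $C$ so large that the bound of Theorem 1 is at most $\varepsilon/6$. Apply (F2) to $f_i$ and $c_e$ at accuracy $\Delta_0$, and to $F_i$ at accuracy $\Delta_1$. Apply Lemma 1 to $c_e$ at accuracy $\Delta_1$. The common refinement has $\mathcal N$ parts, where
$$\log\mathcal N\le Cd^2\left(\Delta_0^{-1/s}+\Delta_0^{-2/\theta}+\Delta_1^{-1/(s+1)}+\Delta_1^{-2/(\theta+1)}\log^5(2/\Delta_1)\right).$$
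Since $\log(2/\Delta_1)\le Cd/\varepsilon$, (F1) gives the upper bound in (3). If the pair-copulas are known, the two terms involving $\theta$ are absent. There are at most $d^{d^2}$ regular vines, so an unknown vine adds only $d^2\log d$ to $\log\mathcal N$.

*Lower bound.* Put $\eta=(1-\varepsilon)/(20d)$. We use two subfamilies of $\mathcal P_d$.

- In the first, all margins are given by (6) with $M=\lceil n/\eta\rceil$, and $k_0=0$. Put $\sigma=s+1$.
- In the second, the first tree is given by (7) with $M=\lceil\sqrt{n/\eta}\rceil$, and $k_0=1$. Put $\sigma=(\theta+1)/2$.

In both, the trees $T_k$ with $k>k_0$ carry (2), each cell has probability at most $\eta/n$, and $a\ge C^{-1}\eta^Cn^{-\sigma}$.

Let $g_\ell=\partial W/\partial\xi_\ell$ on the core of cell $\ell$, and $g_\ell=0$ elsewhere. On that core, $W\in[0,1]$ is nondecreasing in $\xi_\ell$ by Lemma 4. Thus $g_\ell\ge0$ and $\int_0^1g_\ell\,d\xi_\ell\le1$.

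With probability at least $1-6d\eta$, the point $X$ lies in the core of every cell containing it. In that case $\sum_\ell g_\ell=a\dot W$. Lemmas 2 and 4, with $K=a\eta^2e^{S_d^*-1}$, give
$$R_n\ge1-6d\eta-3\eta-d\eta-\frac dK\ge\frac{1+\varepsilon}2-\frac dK.$$
Hence $R_n\le\varepsilon$ forces $K\le1/(10\eta)$, and so $n^\sigma\ge C^{-1}\eta^Ce^{S_d^*}$. Taking the smaller of the two values of $\sigma$ proves the lower bound in (3). The first subfamily alone proves the statement for the known copula. □

**Proof of Theorem 4.** *Upper bound.* For $\theta\ge1$ we have $\gamma=\min(s,\theta/2)$. For fixed $d$, the upper bound follows from Theorem 1 with $\Delta_1=\Delta_0$, together with (F1) and (F2).

Let $\theta<1$ and $\delta\le1$. Suppose that the marginal and pair-copula densities of $h$ and $\tilde h$ differ by at most $\Delta_0$, and that
$$\|F_i-\tilde F_i\|_\infty\le\delta^{1/\theta},\qquad\|J_m(c_e-\tilde c_e)\|_\infty\le\delta.$$
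Let $E_k\le1$ be the largest sup-norm difference between corresponding variables of level $k$. By (H2), $E_k\le(2L+1)E_{k-1}^\theta+\delta$. Induction gives
$$E_k\le(2L+2)^{1/(1-\theta)}\,\delta^{\theta^{k-1}}.$$
All inputs have level at most $d-2$, so
$$\mathrm{TV}(h,\tilde h)\le\|\log h-\log\tilde h\|_\infty\le Cd^2\big(\Delta_0+\delta^{\theta^{d-2}}\big).$$
Take $\Delta_0=\varepsilon/(Cd^2)$ and $\delta=\Delta_0^{\theta^{2-d}}$. Even if the vine is unknown, (F2) and Lemma 1 give
$$\log\mathcal N\le Cd^3\big(\Delta_0^{-1/s}+\Delta_0^{-2/\theta}+\delta^{-1/\theta}\big)\le Cd^3\Delta_0^{-1/\gamma}.$$
Now (F1) gives the upper bound in (4).

*Lower bounds for $s$ and $\theta/2$.* Let $\varphi\ne0$ be smooth, supported in $(0,1)$, with integral zero. Keep all components equal to $1$ except one, which is either
$$f_1(x)=1+\nu M^{-s}\sum_l\xi_l\,\varphi(Mx-l)$$
or, for one edge of $T_1$,
$$c_e(u,v)=1+\nu M^{-\theta}\sum_{l,l'}\xi_{l,l'}\,\varphi(Mu-l)\varphi(Mv-l').$$
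For $\varepsilon<1/C$, (F3) gives $N\ge(C\varepsilon)^{-2-1/s}$ in the first case and $N\ge(C\varepsilon)^{-2-2/\theta}$ in the second. This completes the proof for $\theta\ge1$.

*Lower bound for $\theta^{d-1}$, when $\theta<1$.* We proceed in three steps.

*Step 1: a chain inside the vine.* Descend from $T_{d-1}$ using (V1). After renumbering the variables, the vine contains the edges $e_k=(k+1,k|1,\dots,k-1)$, $1\le k<d$. Take uniform margins, and give all other edges the pair-copula $1$, whose outputs equal its inputs.

The first input of $e_k$ is computed from $x_{k+1}$ through edges with pairs $\{k+1,l\}$, $l<k$. None of these is in the chain, so this input equals $x_{k+1}$. The second input $v_k$ is the first output of $e_{k-1}$, with $v_1=x_1$.

For integers $M_k$ chosen below, set
$$c_{e_k}(x,v)=1+a_k(1-2x)\tau_k(v),\qquad a_k=\nu M_k^{-\theta},\qquad\nu=\rho/10.$$
Here $\tau_k(v)=\cos(2\pi M_kv)$ for $k\ge2$. For $k=1$, put $\tau_1(v)=\xi_l\sin(2\pi M_1v)$ on the $l$-th interval of length $1/M_1$, where $\xi_l=\pm1$. Each $\tau_k$ has mean zero, is bounded by $1$, and is $2\pi M_k$-Lipschitz. So (H2) holds. With $t_k=\tau_k(v_k)$,
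$$v_{k+1}=x_{k+1}+a_kx_{k+1}(1-x_{k+1})t_k,\qquad h_\xi(x)=\prod_{k<d}\big(1+a_k(1-2x_{k+1})t_k\big).$$
Let $\Omega_l$ be the set where $x_1$ lies in the $l$-th interval. On $\Omega_l$, $h_\xi$ depends only on $\xi_l$.

Let $Y\ge1$, and let $G\ge2^{1/\theta}$ be a large constant. Choose
$$M_k=\left\lceil Y^{\theta^{k-d}}G^{\,d-k+1/(1-\theta)}\right\rceil,\qquad\beta_k=\frac2\nu\,G^{-(1-\theta)(d-k)},$$
with $G$ large enough that all $\beta_k\le1$. Direct substitution gives
$$M_{k+1}a_k\beta_k\ge1\quad(k\le d-2),\qquad\sum_{k<d}a_k\le\min(4a_{d-1},1/10),\qquad a_{d-1}\asymp1/Y,\tag{9}$$
with constants independent of $d$. Hence all partial products in $h_\xi$ are at least $9/10$, and $|h_\xi-1|\le8a_{d-1}$.

*Step 2: propagation of one sign change.* Let $x$ be uniform on $\Omega_l$. Write $v_k,t_k$ for the values under $\xi_l=1$ and $v_k',t_k'$ for those under $\xi_l=-1$. Let $\mathcal E_k=\{|t_k-t_k'|\ge\beta_k\}$. Since $t_1-t_1'=2\sin(2\pi M_1x_1)$, we have $\mathbb P(\mathcal E_1^c)\le\beta_1$.

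Let $k\le d-2$. Condition on $x_1,\dots,x_k$ in $\mathcal E_k$, and write $z=x_{k+1}$. Then
$$|t_{k+1}-t_{k+1}'|=2\,\big|\sin\big(\pi M_{k+1}(v_{k+1}+v_{k+1}')\big)\big|\cdot\big|\sin\big(\pi\omega z(1-z)\big)\big|,$$
where $\omega=M_{k+1}a_k|t_k-t_k'|\ge1$ by (9).

Let $\eta\le1$. The map $z\mapsto v_{k+1}+v_{k+1}'$ sends $[0,1]$ onto $[0,2]$ with derivative at least $1$. So the first sine has modulus at most $\eta$ with probability at most $2\eta$. The set $\{y\in[0,1/4]:|\sin(\pi\omega y)|\le\eta\}$ has measure at most $3\eta$, and $z(1-z)$ has density $(1/4-y)^{-1/2}$. So the second sine has modulus at most $\eta$ with probability at most $2\sqrt{3\eta}$.

Taking $\eta=\beta_{k+1}^{1/2}$ gives $\mathbb P(\mathcal E_k\cap\mathcal E_{k+1}^c)\le6\beta_{k+1}^{1/4}$. The $\beta_k$ form a geometric sequence. We can therefore fix $G=G(\theta,\rho)$ so that $6\sum_{k<d}\beta_k^{1/4}\le1/2$ for all $d$. Then $\mathbb P(\mathcal E_{d-1})\ge1/2$.

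*Step 3: separation.* Write $a,t,t'$ for $a_{d-1},t_{d-1},t_{d-1}'$. Let $\Pi,\Pi'$ be the products of the first $d-2$ factors of the two densities $h,h'$. These do not involve $x_d$, and
$$h-h'=A+B(1-2x_d),\qquad A=\Pi-\Pi',\qquad B=a(\Pi t-\Pi't').$$
We have $\int|h-h'|\,dx_d\ge\max(|A|,|B|/2)$ and $a\Pi|t-t'|\le|B|+|A|$. Since $\Pi\ge9/10$, it follows that $\int|h-h'|\,dx_d\ge a|t-t'|/4$. By Step 2,
$$\int_{\Omega_l}|h-h'|\ge\frac\zeta{M_1},\qquad\zeta=\frac{a_{d-1}\beta_{d-1}}8\asymp\frac1Y,$$
where $\beta_{d-1}$ does not depend on $d$. We also have $\|h-h'\|_\infty\le16a_{d-1}\le C\zeta$.

As $M_1\ge Y^{\theta^{1-d}}$, (F3) gives a constant $C_1$ such that $R_n\ge1/(C_1Y)$ for $n\le Y^{2+\theta^{1-d}}/C_1$. For $\varepsilon\le1/(2C_1)$, the choice $Y=1/(2C_1\varepsilon)$ yields $N\ge(C\varepsilon)^{-2-\theta^{1-d}}$. This completes the proof of (4). The rate and the doubly exponential growth follow from (4). □
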